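# A Polylogarithmic Approximation Algorithm for Multi-Item Capacitated Lot Sizing with Time-Invariant Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the classical multi-item lot size problem, $n$ items, each with its own setup and holding cost, compete for the capacity of one facility over $T$ periods. We give a deterministic polynomial time $O(\log^5(nT))$-approximation algorithm for the case in which these costs do not vary over time and all items have the same unit production costs. Demands and capacities are arbitrary, and the capacities are never exceeded. If only the setup costs are time-invariant, the algorithm has ratio $O(\log^3 T)$ for every fixed number of items. To our knowledge, no ratio better than order $T$ was known in either case. The algorithm rounds a new linear programming relaxation of polynomial size. In contrast, the relaxation that includes all single-item facets has integrality gap $T$ even for two items.

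## 1. Introduction and Motivation

The multi-item capacitated lot size problem has been a basic model of production planning since Manne (1958). It has many heuristics and many strong formulations, but few performance guarantees. Leung, Magnanti and Vachani (1989) found that single-item facets close most of the integrality gap on problems with few items and tight capacity. They left open how to turn the remaining fractional solution into a good production plan. This paper addresses the worst-case form of their question: is there a tractable relaxation that can always be rounded to a provably good plan?

Two features make rounding difficult. First, there may be no spare capacity, so consolidating the lots of one item displaces other items. Second, the displaced items need new setups of their own, and these displace further items. The value of one setup can therefore depend on a whole tree of other setups. Single-item inequalities do not capture this dependence.

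Theorem 3.1 shows that both difficulties can be overcome when setup costs are time-invariant. If holding costs are also time-invariant and unit production costs are common to all items, the loss is polylogarithmic for any number of items. For arbitrary unit costs, it is polylogarithmic for each fixed number of items. The bounds do not depend on the magnitudes of the data or on capacity utilization.

Section 2 reviews earlier work. Section 3 states the problem, the main theorem, and two limitations that put it in context. Section 4 presents the relaxation, Section 5 proves a sparsification lemma, and Section 6 gives the rounding procedure.

## 2. Previous Contributions

### Lot Size Problem

The single-item problem is polynomially solvable for constant capacity (Florian and Klein, 1971) and has a fully polynomial approximation scheme in general (van Hoesel and Wagelmans, 2001). The multi-item problem is NP-hard (Bitran and Yanasse, 1982; Chen and Thizy, 1990). Barany, Van Roy and Wolsey (1984), Leung, Magnanti and Vachani (1989), and Pochet and Wolsey (1993) developed single-item inequalities that strengthen its formulation.

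Existing guarantees need additional assumptions. The error bounds of Bitran and Matsuo (1986) for Manne's relaxation are useful when there are many more items than periods. The heuristics of Federgruen, Meissner and Tzur (2007) are asymptotically optimal under conditions on the data. Levi, Lodi and Sviridenko (2008) and Li (2017) obtain constant ratios for a different model, in which a single joint setup covers all items.

If all demand falls in the last period, the model becomes a fixed charge transportation problem. When there are no unit costs and each item has a single setup cost, Chen, Li and Liang (2025) give a 2-approximation for this case and prove APX-hardness.

### Rounding of Linear Programs

Our relaxation is a nested disjunctive formulation in the sense of Balas (1985). It is small because few sequences of states can occur along a path of a dyadic tree. Batra, Garg and Kumar (2018) used a similar count for weighted flow time.

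The rounding draws on several known ideas: conditional capacity bounds on a tree (Garg, Konjevod and Ravi, 2000), residual flows for hard capacities (An, Singh and Svensson, 2017), sensitivity bounds (Langberg and Schulman, 2010), and the charging of basic variables to constraints (Lenstra, Shmoys and Tardos, 1990). Lemma 5.1 is a deterministic variant of the rounding method of Bansal (2019), and its proof adapts his potential function. The new ingredients are the relaxation, the merging procedure of Section 6, and Lemma 6.2.

## 3. Problem Description

Item $i$ has demand $d_{it}$ and unit production cost $p_{it}$ in period $t$, holding cost $h_i$, and setup cost $s_i$. Period $t$ has capacity $C_t$. The problem MLSP is

$$\text{Minimize}\quad \sum_{i,t}p_{it}x_{it}+\sum_{i,t}h_i\sum_{u\le t}(x_{iu}-d_{iu})+\sum_{i,t}s_iy_{it} \tag{3.1}$$

$$\text{subject to}\quad \sum_{u\le t}x_{iu}\ge\sum_{u\le t}d_{iu}\quad\forall i,t,\ \text{ with equality for } t=T, \tag{3.2}$$

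$$0\le x_{it}\le C_ty_{it},\qquad y_{it}\in\{0,1\}\quad\forall i,t, \tag{3.3}$$

$$\sum_i x_{it}\le C_t\quad\forall t. \tag{3.4}$$

The data are rational, and all except possibly the $p_{it}$ are nonnegative. A *plan* is a feasible solution. We assume that a plan exists, that every item has some positive demand, and that $s_{\max}=\max_i s_i>0$. By appending empty periods, we assume that $T\ge2$ is a power of two. Let $L=1+\log_2T$.

Round each $s_i$ up to the nearest number $2^{-a}s_{\max}$ with $a\in\{0,1,\dots,\lceil\log_2(nT)\rceil\}$. Let $\sigma_1<\dots<\sigma_K$ be the resulting values, and let $\sigma_0=0$. Item $i$ has *class* $\kappa(i)=k$ if its rounded cost is $\sigma_k$. Then

$$K\le\min\{n,\ 2+\log_2(nT)\},\qquad \sigma_1+\dots+\sigma_k\le2\sigma_k .$$

Since $\sigma_{\kappa(i)}\le2s_i+s_{\max}/(nT)$ and every plan pays at least $s_{\max}$ for setups, rounding at most triples the setup cost of a plan.

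Two items have the same *type* if they have the same class and the same vector $(p_{it})_t$. Let $J$ be the number of types, so that $K\le J\le n$.

**Theorem 3.1.** *A deterministic polynomial time algorithm finds a plan for MLSP whose cost is at most*

$$\mathrm{prod}^*+2\,\mathrm{hold}^*+O\big(JK\log^2T\,\log(nT)\big)\,\mathrm{setup}^*,$$

*where* $\mathrm{prod}^*$, $\mathrm{hold}^*$ *and* $\mathrm{setup}^*$ *are the three terms of (3.1) for any plan.*

**Corollary 3.2.** *Suppose that all costs are nonnegative and that setup costs are time-invariant.*

*(a) If holding costs are time-invariant and $p_{it}=p_t$ for all $i$, the algorithm has ratio $O(K^2\log^2T\log(nT))=O(\log^5(nT))$.*

*(b) For arbitrary production costs $p_{it}$ and holding costs $h_{it}$, it has ratio $O(nK\log^2T\log(nT))$. This is $O(\log^3T)$ for fixed $n$.*

**Proof.** In (a), $J=K$. In (b), absorb the holding costs into the $p_{it}$. This adds the same constant to the cost of every plan, and the constant cancels because $\mathrm{prod}^*$ has coefficient one. ■

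The next result shows that single-item facets cannot give such a guarantee. The *single-item relaxation* replaces (3.2)–(3.3), item by item, with their convex hull.

**Proposition 3.3.** *For nonnegative costs, the single-item relaxation has integrality gap at most $T$. The gap equals $T$ for an instance with two items, constant capacity and time-invariant costs.*

**Proof.** The relaxation satisfies $\sum_ty_{it}\ge1$, so setting every $y_{it}=1$ loses a factor of at most $T$.

Now let $C_t=T$ and $p=0$. Item 1 has demand $T-1$ in every period, $s_1=0$ and $h_1=T$. Item 2 has demand $T$ in period $T$ only, $s_2=1$ and $h_2=0$. Averaging the $T$ single-lot plans of item 2 gives $x_{2t}=1$ and $y_{2t}=1/T$. Hence the relaxation has value 1.

In any plan, all capacity is used, and the stock of item 1 after period $t$ is $t-\sum_{u\le t}x_{2u}\ge0$. If item 2 skips a period, this stock rises to at least one, at a cost of at least $T$. Otherwise item 2 has $T$ setups. ■

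For an unrestricted number of items, the assumption on setup costs cannot be dropped.

**Proposition 3.4.** *With time-varying setup costs $s_{it}$, MLSP has no polynomial time $2^{\log^{1-\varepsilon}(nT)}$-approximation for any fixed $\varepsilon>0$, unless NP has quasi-polynomial time algorithms.*

**Proof.** Even, Kortsarz and Slany (2005) prove this hardness, in terms of the size of the graph, for the following problem. Send a given amount from a source to a sink in a digraph with arc capacities, paying a fixed cost for each arc used.

Make each vertex an item, and each arc a period with the same capacity. In the period of arc $(a,b)$, a setup is free for item $a$, costs the fixed cost of the arc for item $b$, and is prohibitively expensive for other items. There are no other costs. Each item's demand is due in the last period and equals its total outgoing capacity plus its required net inflow. Total demand equals total capacity. Reading the production of $b$ in period $(a,b)$ as the flow on that arc therefore gives a cost-preserving correspondence between flows and plans without prohibitive setups. ■

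## 4. The Scenario Relaxation

A *demand* is a pair $j=(i,u)$ with $d_j=d_{iu}>0$. It inherits the class and type of item $i$. Repeatedly halving $[1,T]$ gives the binary tree of *dyadic intervals*, which has $L$ levels.

Let $\mathcal I(u)$ consist of the maximal dyadic intervals $I=[a,b]$ with $u-b\ge|I|-1$. These intervals partition $[1,u]$. The *span* of $I$ is $[a,b+3|I|]\cap[1,T]$. We use two facts about spans.

- Each period lies in the spans of at most $4L$ dyadic intervals, four of each length.
- If $I\in\mathcal I(u)$, then its span contains $u$. Indeed, the parent of $I$ ends at some $b'\le b+|I|$, and maximality gives $u-b'<2|I|-1$.

For $j=(i,u)$ and $t\in I=[a,b]\in\mathcal I(u)$, let

$$\hat h_{jI}=2h_i(u-b),\qquad c_{jt}=p_{it}+\hat h_{jI}.$$

Since $u-b\le u-t\le2(u-b)$,

$$p_{it}+h_i(u-t)\le c_{jt}\le p_{it}+2h_i(u-t). \tag{4.1}$$

A *scenario* $\tau$ at a dyadic interval $V$ assigns labels in $\{0,\dots,K\}$ to the intervals on the path from the root to $V$. The root has label $K$, and labels do not increase along the path. A label represents the highest class that is set up in the interval. Let $\ell(\tau)$ be the label of $V$. A scenario *extends* each of its initial parts, including itself. There are at most $2T\cdot2^{K+L}=O(nT^3)$ scenarios.

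The relaxation has a weight $w_\tau\ge0$ for each scenario. For each scenario $\lambda$ at a single period $t$, called a *leaf scenario*, it has the following nonnegative variables:

- $x^\lambda_{jt}$, the production in $t$ for a demand $j$ due in $t$ or later;
- $y^\lambda_{it}$, the setup of item $i$;
- $v^\lambda_{jI}$, the part of a demand $j$ due in $t$ that is produced in $I\in\mathcal I(t)$.

If $\tau$ is a scenario at $V\ni t$, a superscript $\tau$ on one of these variables denotes its sum over the leaf scenarios at $t$ that extend $\tau$. A bar denotes this sum for the root scenario.

The root scenario has weight one. For each $\tau$ at $V$ and each child $V'$ of $V$, the weights of the scenarios at $V'$ that extend $\tau$ sum to $w_\tau$. The remaining constraints are as follows, where $j=(i,u)$. For each leaf scenario $\lambda$ at $t$,

$$\sum_jx^\lambda_{jt}\le C_tw_\lambda,\qquad \sum_{I\in\mathcal I(t)}v^\lambda_{jI}=d_jw_\lambda\ \text{ if } u=t, \tag{4.2}$$

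$$x^\lambda_{jt}\le d_jy^\lambda_{it},\qquad y^\lambda_{it}=0\ \text{ if }\kappa(i)>\ell(\lambda). \tag{4.3}$$

For each scenario $\tau$ at $V$,

$$\sum_{t\in I}x^\tau_{jt}=v^\tau_{jI}\quad\text{if } I\in\mathcal I(u)\text{ and } I\cup\{u\}\subseteq V, \tag{4.4}$$

$$\sum_{t\in V,\ t\le u}x^\tau_{jt}\le d_jw_\tau, \tag{4.5}$$

$$\sigma_{\ell(\tau)}w_\tau\le\sum_{t\in V}\sum_i\sigma_{\kappa(i)}y^\tau_{it}. \tag{4.6}$$

Let $Z=\sum_{j,t}c_{jt}\bar x_{jt}$ and $S=\sum_{i,t}\sigma_{\kappa(i)}\bar y_{it}$. Summing (4.6) over each level of the tree gives

$$\sum_\tau\sigma_{\ell(\tau)}w_\tau\le LS. \tag{4.7}$$

**Theorem 4.1.** *From any solution of the scenario relaxation, one can compute in polynomial time a plan whose production and holding costs total at most $Z$ and whose setup cost is at most $\alpha S$, where $\alpha=O(JKL^2\log(nT))$.*

**Proof of Theorem 3.1.** Given a plan, assign its production to demands. Label each dyadic interval with the highest class set up in it, or with 0 if there is none. Give weight one to the resulting scenarios and weight zero to the others. All constraints hold. Moreover, $Z\le\mathrm{prod}^*+2\,\mathrm{hold}^*$ by (4.1), and $S\le3\,\mathrm{setup}^*$. It therefore suffices to minimize $Z+\alpha S$ and apply Theorem 4.1. ■

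## 5. A Thinning Lemma

The following lemma makes a vector sparse while preserving some linear functions exactly and controlling the growth of others.

**Lemma 5.1.** *Let $M$ be a matrix with $m$ rows. Let $B\ge0$ be a matrix with the same column set and with $\gamma_e=\max_rB_{re}>0$ for each column $e$. Given $f\ge0$, a vector $\xi$ and $0<\delta\le1$, one can find in polynomially many steps a vector $f'\ge0$ such that $Mf'=Mf$,*

$$\sum_r\exp\big(\xi_r+(Bf')_r\big)\le\sum_r\exp\big(\xi_r+(1+\delta)(Bf)_r\big),$$

*and $f'$ has at most $2m+4+(32/\delta)\sum_e\gamma_ef_e$ positive components.*

**Proof.** Rescale the variables so that every $\gamma_e=\delta/32$. The bound on the support becomes $2m+4+\sum_ef_e$.

Let $\varphi(x)=x+\delta x(1-x)$ on $[0,1]$, and let $\varphi(x)=x$ for $x\ge1$. Define

$$\Phi_r=\exp\Big(\xi_r+\sum_eB_{re}\varphi(f_e)\Big),\qquad \Phi=\sum_r\Phi_r .$$

Since $x\le\varphi(x)\le(1+\delta)x$, it suffices to change $f$ without increasing $\Phi$.

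Let $F=\{e:0<f_e<1\}$, and suppose that $|F|\ge2m+4$. The vectors $\Delta$ supported on $F$ with $M\Delta=0$, $\sum\Delta_e=0$ and $\sum f_e\Delta_e=0$ form a subspace of dimension at least $|F|/2$. As long as the components in $F$ stay in $[0,1]$, adding $\Delta$ to $f$ changes the exponent of $\Phi_r$ by $a_r-b_r$, where

$$a_r=\sum_{e\in F}B_{re}\varphi'(f_e)\Delta_e,\qquad b_r=\delta\sum_{e\in F}B_{re}\Delta_e^2 .$$

Let $\eta_e=\sum_r\Phi_rB_{re}>0$, and give $\mathbb R^F$ the squared norm $\sum\eta_e\Delta_e^2$. Since $0\le\varphi'\le2$, the positive semidefinite form $\sum_r\Phi_ra_r^2$ has diagonal entries at most $\delta\eta_e/8$. Its trace with respect to this norm is thus at most $\delta|F|/8$. Any orthogonal basis of the subspace therefore contains a vector $\Delta$ with

$$\sum_r\Phi_ra_r^2\le\frac\delta4\sum_e\eta_e\Delta_e^2=\frac14\sum_r\Phi_rb_r .$$

Choose the sign of $\Delta$ so that $\sum_r\Phi_ra_r\le0$. Move along $\Delta$ until the step has $\|\Delta\|_1=1$ or a component reaches 0 or 1. Then $|a_r|\le1/16$ and $0\le b_r\le1/32$, so

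$$e^{a_r-b_r}\le1+(a_r-b_r)+(a_r-b_r)^2\le1+a_r+2a_r^2-b_r/2 .$$

Hence $\Phi$ does not increase.

Each step decreases $\sum_{e\in F}f_e(1-f_e)$ by $\sum\Delta_e^2$. This is at least $1/|F|$ unless $F$ shrinks. After polynomially many steps, $|F|<2m+4$. Since $\sum f_e$ is preserved, at most $\sum f_e$ components are 1 or more. ■

## 6. Rounding the Relaxation

This section proves Theorem 4.1. We begin with an outline. Items of one type are first allowed to share setups. Each period starts from the average of its likely scenarios, whose setups are affordable. We then move up the dyadic tree and restore the contribution of the unlikely scenarios. This contribution is a flow, which we thin one class at a time while preserving all balances exactly. A final linear program separates the items again.

### Ordinary and Exceptional Scenarios

Let $\theta(V)$ be the least $k\ge0$ such that the scenarios at $V$ with $\ell(\tau)>k$ have total weight at most $1/(10K)$. The root has $\theta=K$, and $\theta$ does not increase down the tree. By minimality,

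$$\sigma_{\theta(V)}\le10K\sum_{\tau\text{ at }V}\sigma_{\ell(\tau)}w_\tau,\qquad\text{so}\qquad\sum_V\sigma_{\theta(V)}\le10KLS. \tag{6.1}$$

A scenario is *ordinary* if each of its labels is at most the value of $\theta$ on the corresponding interval. A scenario at $V$ is *exceptional* if it is not ordinary but its initial part at the parent $U$ of $V$ is ordinary. In that case $\theta(V)<\ell(\tau)\le\theta(U)$.

Thus at most $K$ intervals on any path from the root have exceptional scenarios, and each has exceptional weight at most $1/(10K)$. The total weight $W_V$ of the ordinary scenarios at $V$ is therefore at least $9/10$.

Let $\mathcal S_V$ be the set of scenarios that extend an exceptional scenario at $V$. The sets $\mathcal S_V$ are disjoint and contain no ordinary scenario.

### Pools

For each item $i$, scan the periods in increasing order. *Mark* a period when the sum of $\bar y_{it}$ since the previous mark, including the current period, exceeds $1/10$. Item $i$ has at most $10\sum_t\bar y_{it}$ marks.

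For a demand $j=(i,u)$, let $m(j)$ be the last mark of $i$ in $[1,u]$. It exists because $\sum_{t\le u}\bar y_{it}\ge1$. Let $b(j)$ be the right endpoint of the member of $\mathcal I(u)$ containing $m(j)$. The periods in $[1,b(j)]$, and the members of $\mathcal I(u)$ covering them, are *far* for $j$. Those in $(b(j),u]$ are *near*. By (4.3),

$$\sum_{t\text{ near}}\bar x_{jt}\le d_j/10. \tag{6.2}$$

The *pools of* $j$ are the pairs $P=(\text{type of }j,\ I)$ with $I$ far for $j$. Different demands may share a pool. A pool has the class $\kappa(P)$ and the production costs $p_{Pt}$ of its type, and it has the span of $I$. This span contains $[m(j),u]$. Charging each pool to such a mark gives

$$\sum_P\sigma_{\kappa(P)}\le40LS. \tag{6.3}$$

We add an *idle pool* $O$, of class 0 and span $[1,T]$.

For the pools $P$ of $j$, choose shares $\pi_{jP}$ that sum to one and are proportional to the sums of $v^\lambda_{jI}$ over the ordinary $\lambda$ at $u$. This is possible because, by (4.2), (4.4) and (6.2), these sums total at least $(9/10-1/10)d_j$. Let $d_{jP}=\pi_{jP}d_j$.

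A *pooled vector* has the following blocks of variables in period $t$.

- The *capacity block* has total $C_t$. It contains the idle capacity $z_{Ot}$, a variable $z_{Pt}$ for each pool whose interval $I$ contains $t$, and a variable $x_{jtP}$ whenever $t$ is near for $j$ and $\pi_{jP}>0$.
- Each $j$ due in $t$ has a *demand block* with total $d_j$. It contains a variable $q_{jP}$ for each pool $P$ of $j$.

Here $z_{Pt}$ is production for pool $P$, and $q_{jP}$ is the part of demand $j$ booked with $P$. The variable $x_{jtP}$ is a part of that booking that is instead produced in the near period $t$. Each variable is *attached* to the pool in its subscript, and its period lies in the span of that pool.

A *batch* $g$ is the set of demands of one item with given values of $m(j)$ and $b(j)$. There are at most $L$ batches for each mark. Let $D_{gt}$ be the total demand of $g$ due in period $t$ or later, and let $g(j)$ be the batch of $j$.

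We track the following linear functions of a pooled vector:

$$\mathrm{bal}_P=\sum_jq_{jP}-\sum_tz_{Pt}-\sum_{j,t}x_{jtP},$$

$$\mathrm{cost}=\sum_{P\ne O,\ t}p_{Pt}z_{Pt}+\sum_{j,P}\hat h_{jI}\Big(q_{jP}-\sum_tx_{jtP}\Big)+\sum_{j,t,P}c_{jt}x_{jtP},$$

$$\nu=\sum_{j,t,P}\sigma_{\kappa(P)}\,x_{jtP}/D_{g(j),t}.$$

In these formulas and below, $I$ is the interval of $P$.

A leaf scenario $\lambda$ defines values $X^\lambda$ for the variables of its period:

$$z_{Pt}=\sum_{j:\ P\text{ is a pool of }j}x^\lambda_{jt},\qquad x_{jtP}=\pi_{jP}x^\lambda_{jt},\qquad q_{jP}=v^\lambda_{jI}+\pi_{jP}\sum_{I'\text{ near}}v^\lambda_{jI'},$$

and $z_{Ot}=C_tw_\lambda-\sum_jx^\lambda_{jt}$. Each block of $X^\lambda$ sums to $w_\lambda$ times its total. Define $X^\tau$ and $\bar X$ by summation, as before. Constraint (4.4), applied to the interval of $P$ and to the near intervals of its demands, gives

$$\mathrm{bal}_P(X^\tau)=0\quad\text{if } P\ne O\text{ and the interval of }\tau\text{ contains the span of }P. \tag{6.4}$$

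The same constraint gives $\mathrm{cost}(\bar X)=Z$. By (4.3), a batch of item $i$ contributes at most $\sigma_{\kappa(i)}\bar y_{it}$ to $\nu(\bar X)$ in period $t$. Only the batches of the last mark before $t$ contribute, so $\nu(\bar X)\le LS$.

For a pooled vector, let $k_t$ be the highest class of a pool attached to a positive variable in the capacity block of $t$, or 0 if there is none.

**Lemma 6.1.** *One can compute a pooled vector $A\ge0$, with the prescribed block totals, such that*

*(a) $\mathrm{bal}_P(A)=0$ for $P\neq O$, $\mathrm{cost}(A)=Z$ and $\nu(A)\le LS$;*

*(b) $\sum_tx_{jtP}\le d_{jP}/2\le q_{jP}$ for every demand $j$ and every pool $P$ of $j$;*

*(c) $\sum_t\sigma_{k_t}=O(JKL^2\log(nT))\,S$.*

The next three subsections prove this lemma.

### Merging

Let $X_V=W_V^{-1}\sum X^\tau$, summed over the ordinary $\tau$ at $V$. Two vectors *agree on* $V$ if, for each tracked function, the terms belonging to the periods in $V$ have the same sum in both.

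Initially let $A=X_{\{t\}}$ in each period $t$. Then $k_t\le\theta(\{t\})$, and $q_{jP}=d_{jP}$ by the choice of $\pi$.

We process the tree from the leaves upward. Suppose that $A$ agrees with $X_V$ on $V$, and let $U$ be the parent of $V$. The *merge at* $V$ changes $A$ inside $V$ so that it agrees with $X_U$ on $V$. After the merges at both children, $A$ agrees with $X_U$ on $U$. At the end it agrees with $\bar X$, which gives (a).

Write $W=W_U$. On $V$ we have $WX_U=W_VX_V+\sum X^\tau$ and $W=W_V+\sum w_\tau$, where the sums run over the exceptional $\tau$ at $V$. The required agreement would therefore result from adding

$$\frac1W\sum_{\tau\text{ exceptional at }V}(X^\tau-w_\tau A) \tag{6.5}$$

to $A$ on $V$. If there are no exceptional scenarios, no change is needed and we skip the merge. Otherwise (6.5) may use too many setups, and we seek a sparser change with the same effect on the tracked functions.

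**Exchanges.** Consider a leaf scenario $\lambda\in\mathcal S_V$ and a block of its period with total $\beta>0$. Let $X^\lambda(P)$ and $A(P)$ denote sums over the variables of this block attached to $P$. For each pair $(P,P')$ with $X^\lambda(P)>0$ and $A(P')>0$, create an *exchange* $e$.

One unit of $e$ raises the variables attached to $P$ by a total of one, in the proportions of $X^\lambda$. It lowers those attached to $P'$ by a total of one, in the proportions of $A$. Exchanges preserve block totals. The amounts

$$f^0_e=\frac{X^\lambda(P)\,A(P')}{\beta W}$$

together produce exactly the change (6.5).

For $k\ge1$, let $E_k$ be the set of exchanges in capacity blocks with $\kappa(P)=k$. By (4.3), these occur only for $\ell(\lambda)\ge k$.

**The network.** Regard an exchange in a capacity block as an arc from $P$ to $P'$, and an exchange in a demand block as an arc from $P'$ to $P$. Loops are allowed. The change in $\mathrm{bal}_P$ is then the net inflow at $P$.

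A pool is *inner* if its span lies in $V$. It is *outer* if its span meets $V$ but does not lie in $V$. The span of an outer pool contains an endpoint of $V$, so there are at most $8JL+1$ outer pools, including $O$. Each outer pool is one node.

The *home* of an inner pool is the smallest dyadic interval containing its span. At most $4JL$ pools share a home, because their spans all contain a middle period of it. An inner pool $P$ has one node $(P,\tau)$ for each $\tau\in\mathcal S_V$ at its home. An exchange of $\lambda$ uses the node $(P,\tau)$ for which $\lambda$ extends $\tau$.

The flow $f^0$ is conserved at every node $(P,\tau)$. Indeed, its net inflow there is $(\mathrm{bal}_P(X^\tau)-w_\tau\mathrm{bal}_P(A))/W$. The first term vanishes by (6.4). The second vanishes by (6.4) and the agreement of $A$ with $X_V$.

**Loads.** There are two kinds of *resources*, on which a vector $f\ge0$ of exchange amounts places a load.

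- Each pooled variable is a resource. Its load is the total amount by which $f$ lowers it, divided by its value in $A$. The load is zero if that value is zero.
- Each pair $(j,P)$ with $d_{jP}>0$ is a resource. Its load is the total amount by which $f$ raises the variables $x_{jtP}$, over all $t$, divided by $d_{jP}$.

Raising and lowering are counted without cancellation. Each $\mathrm{load}_r(f)$ is thus linear in $f$ with nonnegative coefficients. Let $\|f\|=\max_r\mathrm{load}_r(f)$.

For $\tau\in\mathcal S_V$, let $f^\tau$ be the restriction of $f^0$ to the exchanges of the leaf scenarios that extend $\tau$. On the interval of $\tau$, it raises the variables by $X^\tau/W$ and lowers them by $w_\tau A/W$. By (4.5),

$$\|f^\tau\|\le w_\tau/W. \tag{6.6}$$

### The Load Caused by One Exchange

Fix a class $k\geq1$. The *$k$-terminals* are the outer pools and all nodes of inner pools of class at least $k$. Every arc in $E_k$ leaves a $k$-terminal.

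Call $f$ *$k$-regular* if, at each node that is not a $k$-terminal, its inflow is divided among the outgoing arcs in the proportions of $f^0$. This is a linear condition. The flow $f^0$ is $k$-regular, and a $k$-regular vector is also $k'$-regular for $k'<k$.

For $e\in E_k$, consider a random walk that starts by traversing $e$. It continues along outgoing arcs with probabilities proportional to $f^0$ and stops on reaching a $k$-terminal. Let $G_e$ be the vector of expected numbers of traversals of the arcs. Thus $G_e=\sum_{a\ge0}Q^a\mathbf 1_e$, where $\mathbf 1_e$ is the unit vector and $Q$ is the nonnegative matrix that advances the walk by one arc.

A $k$-regular $f\ge0$ satisfies $f=f^{\mathrm{term}}+Qf$, where $f^{\mathrm{term}}$ is its restriction to the arcs leaving $k$-terminals. Iterating this identity gives

$$f\ge\sum_{e\in E_k}f_eG_e. \tag{6.7}$$

Taking $f=f^0$ shows that $G_e$ is finite. It is $k$-regular. Among the arcs leaving $k$-terminals, it equals one on $e$ and zero elsewhere.

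The vector $G_e$ describes one unit of exchange $e$ together with the displacement of lower classes that it causes. Let

$$\Gamma_k(f)=\sum_{e\in E_k}f_e\|G_e\| .$$

**Lemma 6.2.** $\displaystyle\Gamma_k(f^0)\le16JL\sum_{\tau\in\mathcal S_V:\ \ell(\tau)\ge k}w_\tau$.

**Proof.** We divide the walk after its first arc into phases. The first phase starts at the head of $e$, unless that node is a $k$-terminal. A phase starting at $\omega=(P,\tau)$ ends when the walk reaches a $k$-terminal or a node $(P',\tau')$ for which $\tau'$ is a proper initial part of $\tau$. If the walk has not stopped, the next phase starts there.

Every arc used in a phase starting at $(P,\tau)$ belongs to a leaf scenario extending $\tau$. To see this, suppose that the walk is at a node whose scenario extends $\tau$. Its next arc then belongs to a leaf scenario $\lambda'$ extending $\tau$. If the head of that arc is inner, its scenario is an initial part of $\lambda'$. So either that scenario extends $\tau$, or it is a proper initial part of $\tau$ and the phase ends.

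The scenarios at which successive phases start are shorter and shorter initial parts of the leaf scenario of $e$. They all satisfy $\ell(\tau)\ge k$, and no node starts two phases.

Let $G'_\omega$ be the expected traversal vector of a phase starting at $\omega$. Let $\zeta_{e\omega}$ be the probability that the walk from $e$ starts a phase at $\omega$, and let $\zeta_\omega=\sum_{e\in E_k}f^0_e\zeta_{e\omega}$. By the Markov property,

$$G_e=\mathbf 1_e+\sum_\omega\zeta_{e\omega}G'_\omega,$$

and hence

$$\Gamma_k(f^0)\le\sum_{e\in E_k}f^0_e\|\mathbf 1_e\|+\sum_\omega\zeta_\omega\|G'_\omega\|. \tag{6.8}$$

For $\omega=(P,\tau)$, inequality (6.7) gives $\zeta_\omega G'_\omega\le f^0$. Since the phase uses only arcs of scenarios extending $\tau$, we have $\zeta_\omega G'_\omega\le f^\tau$. By (6.6), $\zeta_\omega\|G'_\omega\|\le w_\tau/W$. Each $\tau$ has at most $4JL$ nodes. It therefore contributes at most $4JLw_\tau/W$ to the second sum in (6.8), and nothing unless $\ell(\tau)\ge k$.

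For the first sum, consider the exchange $e=(P,P')$ in the capacity block of $\lambda$. At amount $f^0_e$, its loads of the first kind are at most $X^\lambda(P)/(\beta W)$. By (4.5), its loads of the second kind are at most $w_\lambda A(P')/(\beta W)$. At most $4JL+1$ pools occur in the block, and $\sum_PX^\lambda(P)=\beta w_\lambda$ and $\sum_{P'}A(P')=\beta$. Summing over all pairs, $\lambda$ contributes at most $2(4JL+1)w_\lambda/W\le10JLw_\lambda/W$, and nothing unless $\ell(\lambda)\ge k$.

The lemma follows because $14/W\le16$. ■

The sets $\mathcal S_V$ are disjoint, so Lemma 6.2 and (4.7) give

$$\sum_{\text{merges}}\ \sum_k\sigma_k\Gamma_k(f^0)\le32JL^2S. \tag{6.9}$$

### Thinning the Exchanges

Let $N$ be the total number of resources, which is polynomial in $nT$. Set $\mu=4\ln(2N)$ and $\delta=1/(2K)$.

Each merge replaces $f^0$ by a sparse vector $f$ and then applies $f$ to $A$. Let $\rho_r$ and $\rho'_r$ be the sums of $\mathrm{load}_r(f^0)$ and $\mathrm{load}_r(f)$, respectively, over the merges completed so far. We maintain

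$$\sum_r\exp\big(\mu(\rho'_r-2\rho_r)\big)\le N, \tag{6.10}$$

which holds before the first merge. For the current merge, define

$$\Psi_k(f)=\sum_r\exp\Big(\mu\big(\rho'_r-2\rho_r-2\,\mathrm{load}_r(f^0)+(1+\delta)^k\,\mathrm{load}_r(f)\big)\Big).$$

Since $(1+\delta)^K\le2$, we have $\Psi_K(f^0)\le N$.

Starting from $f=f^0$, perform stages $k=K,K-1,\dots,1$. At the start of stage $k$, the vector $f$ is nonnegative and $k$-regular. By (6.7),

$$f=f^{\mathrm{rest}}+\sum_{e\in E_k}f_eG_e\qquad\text{with } f^{\mathrm{rest}}\ge0 .$$

Keep $f^{\mathrm{rest}}$ fixed, and apply Lemma 5.1 to the coefficients $(f_e)_{e\in E_k}$. Take $B_{re}=\mu(1+\delta)^{k-1}\mathrm{load}_r(G_e)$, and let $\xi_r$ be the $r$th exponent of $\Psi_{k-1}(f^{\mathrm{rest}})$. The rows of $M$ preserve the following linear functions of $f$:

- the net inflow at each outer pool;
- the net inflow at each inner pool of class at least $k$, summed over its nodes;
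- the changes that $f$ makes to $\mathrm{cost}$ and $\nu$;
- the values $\Gamma_{k'}(f)$ for $k'<k$.

The new vector $f'$ is nonnegative and $k$-regular, and $\Psi_{k-1}(f')\le\Psi_k(f)$. Its values on $E_k$ are the new coefficients. Later stages do not change these values, because their arcs leave terminals.

After the last stage, $\Psi_0(f)\le N$, which restores (6.10). An inner pool $P$ keeps net inflow zero throughout: by regularity while $k>\kappa(P)$, and by the rows of $M$ afterward. Thus $f$ has the same effect as $f^0$ on every tracked function. Applying it completes the merge.

**Nonnegativity and part (b).** Inequality (6.10) implies $\rho'_r\le2\rho_r+1/4$ after every merge.

If $r$ is a variable of period $t$, then $\rho_r\le(1/10)/(9/10)=1/9$, because the exceptional weights on the path to $t$ total at most $1/10$. Hence $\rho'_r\le17/36$. The fractions by which the merges lower this variable total at most $17/36$, so it always keeps at least $19/36$ of its initial value. In particular, $A$ stays nonnegative and $q_{jP}\ge(19/36)d_{jP}$.

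If $r=(j,P)$, let $\rho^0_r$ be the initial value of $\sum_tx_{jtP}/d_{jP}$. Each leaf scenario contributes either to the initial vector or to one merge, with a factor of at most $10/9$. By (6.2), $\rho^0_r+\rho_r\le1/9$. The final value of $\sum_tx_{jtP}/d_{jP}$ is therefore at most $\rho^0_r+\rho'_r\le17/36$. This proves (b), with a margin of $d_{jP}/36$ on each side.

**Part (c).** A period can acquire a higher value $k_t=k$ only through a surviving exchange in $E_k$. In the merge at $V$, the set $E_k$ is empty for $k>\theta(U)$. For other $k$, let $n_k$ be the number of inner pools of class at least $k$. Lemma 5.1 leaves

$$O\big(JL+n_k+K\mu\,\Gamma_k(f^0)\big)$$

exchanges in $E_k$, since the earlier stages preserved $\Gamma_k$. Multiply by $\sigma_k$ and sum over classes and merges.

- The terms $JL$ contribute $O(JL)\sum_U\sigma_{\theta(U)}=O(JKL^2S)$, by (6.1).
- Each pool is inner in at most $K$ merges that are not skipped. By (6.3), the terms $n_k$ contribute $O(KLS)$.
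- The last terms contribute $O(JKL^2\mu S)$, by (6.9).

The initial vector contributes at most $10KLS$, by (6.1). This completes the proof of Lemma 6.1. ■

### Setups for Individual Items

Take $A$ from Lemma 6.1. By (b), the amounts $q_{jP}-\sum_tx_{jtP}$ are nonnegative. By (a), their sum over $j$ equals $\sum_tz_{Pt}$. Divide each $z_{Pt}$, for $P\ne O$, among the demands in proportion to these amounts. In addition, give demand $j$ the amount $\sum_Px_{jtP}$ in each near period $t$.

This assignment meets every demand on time and respects every capacity. By (4.1), its production and holding costs total at most $\mathrm{cost}(A)=Z$. Period $t$ produces only classes up to $k_t$. Each demand receives at most half of its amount from near periods.

Let $x_{gt}$ be the resulting production for batch $g$, and let $b(g)$ be the common value of $b(j)$ in $g$. No demand of $g$ is due before $b(g)$. A nonnegative production vector with the correct total therefore serves $g$ if

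$$\sum_{t'\ge t}x_{gt'}\le D_{gt}\qquad\text{for all } t>b(g). \tag{6.11}$$

The present vector satisfies (6.11) with $D_{gt}/2$ on the right.

Let $\nu_g=\sum x_{gt}/D_{gt}$, summed over the periods $t>b(g)$ with $D_{gt}>0$. Each term is at most $1/2$. Cut these periods greedily into runs of consecutive periods whose terms sum to at most $1/2$. Any two adjacent runs sum to more than $1/2$, so there are at most $4\nu_g+1$ runs.

Form a linear program whose nonnegative variables are the $x_{gt}$ that are now positive. Fix the following quantities at their present values:

- the total production in each period;
- the total production for each batch;
- the sums $\sum x_{gt}$ and $\sum x_{gt}/D_{gt}$ over each run.

Every solution satisfies (6.11). Indeed, if $t$ lies in a run, the later runs have their original total, which is at most $D_{gt}/2$. Since $D_{gt'}\le D_{gt}$ for $t'\ge t$, the periods from $t$ to the end of its own run contribute at most $D_{gt}\sum x_{gt'}/D_{gt'}\le D_{gt}/2$.

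Choose a vertex that minimizes production and holding cost, which is an affine function of these variables. Its cost is at most $Z$. The columns of its positive variables are linearly independent. A nonzero term in the expansion of a nonsingular submatrix matches these variables to distinct equations in which they appear.

Pay for one setup for each positive variable, and charge it to the matched equation. The equation of period $t$ is charged at most $\sigma_{k_t}$. A batch has at most $3+8\nu_g$ equations. Finally, $\sum_g\sigma_{\kappa(g)}\le10LS$ and $\sum_g\sigma_{\kappa(g)}\nu_g=\nu(A)\le LS$, where $\kappa(g)$ is the class of the item of $g$. The setup cost is therefore at most

$$\sum_t\sigma_{k_t}+38LS=O(JKL^2\log(nT))\,S .$$

### Running Time

All networks and linear programs have polynomial size, and the vectors $G_e$ are found by solving linear systems. Two precautions keep the numbers short.

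First, in Lemma 5.1 only the equations $M\Delta=0$ and $\sum\Delta_e=0$ must hold exactly. When choosing $\Delta$, replace the fractional $f_e$ and the ratios $\Phi_r/\Phi$ by positive rational approximations with a sufficiently small inverse polynomial error. A full step then makes at least half of the stated progress, and the potential grows by a factor of at most two over the entire algorithm. The choice of $\mu$ allows $2N$ in place of $N$ in (6.10). Within a merge, $M$ and $B$ are determined at its start. Each step therefore adds only polynomially many bits to a common denominator of $f$.

Second, let $\epsilon$ be the least positive $d_{jP}$ divided by $36KT$. After each merge that is not skipped, replace $A$ on $V$ by a vertex of the following polytope. Keep the block totals and the agreement with $X_U$, and confine each variable between its value rounded down and rounded up to a multiple of $\epsilon$. The data of this polytope have length bounded by a fixed polynomial in the input, and so does the vertex. Zero variables remain zero. Each variable moves by at most $K\epsilon$ in total, so the margins in part (b) absorb these changes.

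This completes the proof of Theorem 4.1. ■

## 7. Conclusions

With time-invariant setup and holding costs and common unit production costs, multi-item lot sizing can be approximated within a polylogarithmic factor without any additional capacity. The same holds for arbitrary unit costs when setup costs are time-invariant and the number of items is fixed. Single-item facets cannot certify such a bound. It is enough, however, to condition the formulation on one quantity for each dyadic interval, namely the most expensive class of setup that occurs in it.

We have not obtained a constant ratio, and we have no reason to believe that our exponents are best possible. The APX-hardness result of Chen, Li and Liang (2025) excludes an approximation scheme in the setting of Corollary 3.2(a) unless P = NP, but it leaves a constant ratio open. Our results are worst-case bounds, and we have not tested the relaxation computationally. It would be useful to know whether a few levels of it, combined with single-item inequalities, improve the bounds on tightly capacitated instances.
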